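# The Limits of Asymptotic Normality in Nonparametric Option Pricing with No-arbitrage Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when an arbitrage-free estimator of a call price function can be asymptotically normal at the optimal rate. Prices are observed with Gaussian errors at $n$ equidistant strikes, the price function has Hölder smoothness $s\ge2$, and the state price density is at least $m_n$ on the strike range. An arbitrage-free estimator which is asymptotically normal at the rate $n^{-s/(2s+1)}$, uniformly over this class and over a compact interval of interior strikes, exists if and only if $m_n n^{(s-2)/(2s+1)}\to\infty$. The negative part holds for all convex estimators, even if the asymptotic bias and variance may depend arbitrarily on the unknown function. It follows from an explicit lower bound for the error of the normal approximation. If $s=2$, or if the density may vanish at one strike, every convex estimator also fails at some fixed price function and fixed strike.

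Keywords: Asymptotic normality, call pricing function, convex regression, lower bound, state price density

## 1 Introduction

By Breeden and Litzenberger (1978), the second derivative of the call price $C$ with respect to the strike is, up to discounting, the state price density (SPD). An estimate of $C$ which is not convex assigns a negative value to some butterfly spread
$$C(x-H)-2C(x)+C(x+H).\tag{1}$$
For this reason Aït-Sahalia and Duarte (2003), Yatchew and Härdle (2006) and Birke and Pilz (2007) build convexity and the other no-arbitrage conditions into their estimators.

Two kinds of limit theory are known for convex estimators. The least squares estimator has a non-normal limit at the rate $n^{-2/5}$ (Groeneboom, Jongbloed and Wellner, 2001). Further nonstandard limits appear where the curvature vanishes (Chen and Wellner, 2016; Ghosal and Sen, 2017) and for convexified kernel estimators (Anevski and Hössjer, 2006). In contrast, Birke and Dette (2007) obtain a normal limit by rearranging the derivative of a kernel estimator. Birke and Pilz (2007) add the slope bounds required for call prices. Their estimator is asymptotically normal at the rate $n^{-3/7}$ for a fixed, strictly convex, three times continuously differentiable $C$, at a strike where the SPD is positive.

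An unconstrained kernel estimator is asymptotically normal at the optimal rate without a third derivative and without a positive SPD. One may therefore hope that a better way of imposing the constraints would remove both assumptions. Uniform inference from shape constrained estimators is known to be difficult (Horowitz and Lee, 2017; Chen et al., 2021), but the results we know of concern particular constructions.

In this paper we prove an obstruction which applies to every construction. In a Gaussian regression model with smoothness $s\ge2$ and SPD at least $m$, the decisive quantity is
$$\lambda=m\,n^{(s-2)/(2s+1)}.\tag{2}$$
Absence of arbitrage, the optimal rate and uniform asymptotic normality are compatible exactly when $\lambda\to\infty$. For $s>2$ and large $\lambda$, the smallest worst-case error of the normal approximation lies between $\exp(-c\lambda^2\log\lambda)$ and $c\exp(-\lambda^2/c)$.

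The closest general impossibility theorems are those of van der Vaart (1991) and Hirano and Porter (2012), who rule out regular estimators of nondifferentiable functionals. Our functional $C(x)$ is linear, we do not assume regularity, and the obstruction comes from the range of the estimator. We borrow the analytic continuation of characteristic functions in the parameter from the usual proof of Hájek's (1970) convolution theorem. We combine it with the functional equation behind the Kac–Bernstein characterization of the normal law (Kac, 1939; Kagan, Linnik and Rao, 1973).

Section 2 introduces the model. Section 3 contains the lower bound, an estimator which reaches the threshold, and the result for fixed functions. Section 4 relates these to the theorem of Birke and Pilz, and section 5 concludes. All proofs are in the appendix.

## 2 Preliminaries: Price classes and distance from normality

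### 2.1 The model and the no-arbitrage class

We set interest rate and dividend yield to zero. Other deterministic values amount to a rescaling. With spot price $S>0$, the no-arbitrage conditions of Birke and Pilz (2007) define the class
$$\mathcal A=\{C:[0,\infty)\to[0,\infty)\ \text{ convex},\quad C(0)=S,\quad -1\le C'\le0\}.$$
On a strike range $D=[a,b]$ with $a>0$ we observe, as in their simulation model,
$$Y_i=C(x_i)+\sigma\varepsilon_i,\qquad x_i=a+i(b-a)/n,\quad i=1,\dots,n,\tag{3}$$
with $\sigma>0$ and independent standard normal $\varepsilon_i$. Prices are estimated on a nondegenerate compact interval $I\subset(a,b)$. An estimator, possibly randomized, is called *convex* if its realizations are convex on $D$, and *arbitrage-free* if they belong to $\mathcal A$.

Fix $s\ge2$ and $L>0$, put $k=\lceil s\rceil-1$, and define
$$[C]_s=\sup_{x\ne y\in D}\frac{|C^{(k)}(x)-C^{(k)}(y)|}{|x-y|^{s-k}},\qquad
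\mathcal C(m)=\{C\in\mathcal A:\ [C]_s\le L,\ C''\ge m\text{ a.e. on }D\}.$$
We consider $0\le m\le m_0$, where $m_0>0$ satisfies $m_0(b-a)<1$, $m_0(b^2-a^2)/2<S$ and, if $s=2$, $m_0<L$. These conditions keep the class from degenerating. We write
$$h_n=n^{-1/(2s+1)},\qquad r_n=h_n^s=(nh_n)^{-1/2}.$$
The optimal pointwise rates over Hölder classes are $r_n$ for $C$ and $h_n^{s-2}$ for $C''$ (Stone, 1980), and $\lambda=m/h_n^{s-2}$.

The letter $c$ denotes positive constants which may change from line to line. Unless stated otherwise, they depend only on $s,L,\sigma,S,D,I,m_0$ and on a kernel chosen below.

### 2.2 Uniform asymptotic normality

Throughout, point masses count as normal laws. We call estimators $\hat C_n$ *uniformly asymptotically normal at the optimal rate* on $\mathcal C(m_n)$ if, for all sequences $C_n\in\mathcal C(m_n)$ and $x_n\in I$, the laws of
$$r_n^{-1}\big(\hat C_n(x_n)-C_n(x_n)\big)$$
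under $C_n$ are tight and all their weak limit points are normal. This is a weak requirement, since the means and variances of the limits need not be known, estimable or continuous in $C$.

For a quantitative version let $\mathcal N=\{N(\mu,v):|\mu|\le1,\ 0\le v\le1\}$ and let $d_L$ be the Lévy distance. For $A\ge1$ put
$$\Delta_n(\hat C;C,x,A)=\inf_{G\in\mathcal N}d_L\Big(\mathcal L_C\Big(\frac{\hat C(x)-C(x)}{Ar_n}\Big),G\Big).\tag{4}$$
This measures how far the error is from a normal law whose bias and standard deviation are at most $Ar_n$. Lower bounds for $d_L$ are also lower bounds for the Kolmogorov and total variation distances.

## 3 Normal Approximation under No-arbitrage Constraints

### 3.1 A lower bound for all convex estimators

We first describe the idea. Suppose that a statistic has the law $N(\mu(\theta),v(\theta))$ along a one-dimensional Gaussian shift submodel. Its characteristic function extends to complex $\theta$, where it is bounded by $\exp((\operatorname{Im}\theta)^2/2)$. This forces $\operatorname{Re}v\ge0$, so $v$ is constant, and then it forces $\mu$ to be affine. The expected value of an estimated butterfly spread (1) is therefore affine in $\theta$. It is nonnegative for all real $\theta$, because the estimator is convex whatever the data. Hence it is constant and cannot follow the true price. The appendix proves a stable version of this argument, which gives the following result.

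**Theorem 3.1** *Let $s\ge2$. There are constants $c$ and $n_0$ such that for $n\ge n_0$, $0\le m\le m_0$ and $1\le A\le\log n$, every convex estimator $\hat C$ in model (3) satisfies*
$$\sup_{C\in\mathcal C(m),\ x\in I}\Delta_n(\hat C;C,x,A)\ \ge\ \exp\{-cM^2\log(2M)\},\qquad M=A^{2+1/s}(1+\lambda),\tag{5}$$
*with $\lambda$ as in (2). The supremum may be restricted to functions which are infinitely differentiable on $D$.*

If $A$ and $\lambda$ stay bounded, the right hand side of (5) does not tend to zero.

### 3.2 An estimator which reaches the threshold

Let $K$ be an infinitely differentiable kernel supported in $[-1,1]$, with $\int K=1$ and $\int u^jK(u)du=0$ for $1\le j\le k$. With $h=h_n$ define
$$\tilde C(y)=\frac{b-a}{nh}\sum_{i=1}^nK\Big(\frac{x_i-y}{h}\Big)Y_i.$$
Call an affine function $\ell$ *admissible* if its slope lies in $[-1,0]$, $\ell(0)\le S$, and $\ell\le\tilde C$ on $I$. We set
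$$\check C(x)=\max\Big\{(S-x)_+,\ \sup_{\ell\text{ admissible}}\ell(x)\Big\},\qquad x\ge0.\tag{6}$$
Then $\check C\in\mathcal A$ for all data. This is the greatest convex minorant (Anevski and Hössjer, 2006; Chen et al., 2021), adapted to the remaining no-arbitrage conditions. The idea that a shape correction usually leaves a kernel estimator unchanged goes back at least to Mammen (1991). We need a version which involves the SPD at a single strike only.

**Theorem 3.2** *Let $s>2$. There are constants $c,A_0,n_0$ such that for $n\ge n_0$, $A\ge A_0$, $C\in\mathcal C(0)$ and $x\in I$,*
$$\Delta_n(\check C;C,x,A)\le\mathbb P_C\big(\check C(x)\ne\tilde C(x)\big)\le c\exp\Big\{-\frac1c\Big(\frac{C''(x)}{h_n^{s-2}}\Big)^2\Big\}.$$

The two theorems together locate the threshold.

**Corollary 3.1** *Let $s\ge2$, $0\le m_n\le m_0$ and $\lambda_n=m_nn^{(s-2)/(2s+1)}$.*

*(a) An arbitrage-free estimator which is uniformly asymptotically normal at the optimal rate on $\mathcal C(m_n)$ exists if and only if $\lambda_n\to\infty$. The same holds for convex estimators.*

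*(b) For $s>2$, fixed $A\ge A_0$ and large $n$,*
$$e^{-c(1+\lambda_n)^2\log(2+2\lambda_n)}\le\inf_{\hat C}\ \sup_{C\in\mathcal C(m_n),\,x\in I}\Delta_n(\hat C;C,x,A)\le ce^{-\lambda_n^2/c},$$
*where the infimum is over arbitrage-free estimators and $c$ may depend on $A$.*

*(c) If $\lambda_n$ is bounded and convex estimators satisfy $\sup_{C\in\mathcal C(m_n),\,x\in I}\Delta_n(\hat C_n;C,x,A_n)=O(n^{-\epsilon})$ for some $\epsilon>0$, then*
$$\liminf_{n\to\infty}A_n\Big(\frac{\log\log n}{\log n}\Big)^{s/(4s+2)}>0.$$

Thus, for bounded $\lambda_n$, a polynomial Berry–Esseen bound costs at least a power of $\log n$ in the rate.

**Remark 3.1** The optimal rate is essential in (a). Let $s=2$ and fix $m>0$. With a nonnegative symmetric kernel and $h=(A/L)^{1/2}h_n$, the estimator (6) satisfies $\Delta_n\le c\exp(-A^{5/2}/c)$ on $\mathcal C(m)\times I$ for large $n$ and $A_0\le A\le\log n$, where $c$ may depend on $m$. In this case any diverging loss in the rate restores normality, and a multiple of $(\log n)^{2/5}$ gives a polynomial bound.

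### 3.3 Failure at a fixed price function

The unfavorable functions in Theorem 3.1 depend on $n$. The obstruction persists when function and strike are held fixed.

**Theorem 3.3** *For every sequence of convex estimators $\hat C_n$ in model (3) there are a fixed $C\in\mathcal C(0)$ and a fixed $x\in I$ such that*
$$r_n^{-1}\big(\hat C_n(x)-C(x)\big)$$
*is either not tight or has a non-normal weak limit point. Moreover:*

*(a) if $s=2$, then for any given $m\le m_0$ one can take $m\le C''\le L$ a.e. on $D$;*

*(b) if $s>2$, one can take $C''(x)=0$ and $C''>0$ on $D\setminus\{x\}$, so that $C$ is strictly convex on $D$.*

**Remark 3.2** Theorems 3.1 and 3.3 remain true for i.i.d. strikes with a bounded density on $D$ and Gaussian errors whose variance function is bounded away from zero. The constants then depend on these bounds. So the lower bounds also apply in the random design framework of Birke and Pilz.

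## 4 Comparison with the Result of Birke and Pilz

Theorem 3.3 and Corollary 3.1 of Birke and Pilz (2007) correspond to $s=3$. We read their condition at the strike as $C''(x)>0$, as in their Theorem 3.2. Our results show how far each assumption can be relaxed by any method.

*Smoothness.* Three derivatives can be replaced by any $s>2$. They cannot be replaced by the assumption that the SPD lies between two positive constants. On that class no convex estimator is asymptotically normal at the rate $n^{-2/5}$ for every function and strike. The non-normal limit of least squares therefore cannot be removed on the whole class by another method with the same rate.

*Positivity.* For $s=3$ the lower bound on the SPD may tend to zero more slowly than $n^{-1/7}$, but not at this rate or faster. A single zero of a Lipschitz SPD is enough to cause failure. Small values are common in the wings: in the lognormal example of Birke and Pilz, the SPD at both ends of the strike range is below two percent of its value at the money.

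*The role of the SPD.* An attraction of their method is that it avoids estimating the SPD. However, the threshold $h_n^{s-2}$ is precisely the optimal rate for that problem. Uniform asymptotic normality of arbitrage-free prices at the optimal rate is possible only when the SPD is large compared with its own estimation error.

Two restrictions should be noted. The function in Theorem 3.3 lies in a Hölder ball, and for integer $s$ we do not claim that $C^{(s)}$ is continuous. Also, our centering and scaling are deterministic, so random normalizations such as those of Deng, Han and Sen (2020) are not covered.

## 5 Conclusion

In model (3), the no-arbitrage constraints can be imposed while keeping uniform asymptotic normality at the optimal rate if and only if the lower bound on the SPD is of larger order than $n^{-(s-2)/(2s+1)}$. Above this threshold a simple correction of a kernel estimator suffices. At or below it every convex estimator fails. We have not determined whether the logarithm in Corollary 3.1(b) is needed, or the best power of $\log n$ in part (c).

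## Appendix: Proofs

The first two lemmas use the following setting. Under $\mathbb P_0$, let $0\le V\le1$ and let $Z$ be $N(0,V)$ given $V$. In model (3), $V$ will be constant. For $\theta\in\mathbb C$ and a bounded random variable $f$ put
$$\mathbb E_\theta f=\mathbb E_0\big[f\,e^{\theta Z-\theta^2V/2}\big].$$
For real $\theta$ this defines a probability measure $\mathbb P_\theta$. The map $\theta\mapsto\mathbb E_\theta f$ is entire, and conditioning on $V$ gives
$$|\mathbb E_\theta f|\le\|f\|_\infty\,e^{(\operatorname{Im}\theta)^2/2}.\tag{7}$$
All constants in these two lemmas are absolute.

**Lemma A.1** *There are constants $R_0$ and $c_0\ge1$ with the following property. Let $R\ge R_0$, and let $T$ be a real random variable with $|T|\le e^{R^2}$ and $\operatorname{Var}_0T\le2$. Suppose that for each $\theta\in[0,1]$ there is a normal characteristic function $\gamma_\theta$ with*
$$|\mathbb E_\theta e^{itT}-\gamma_\theta(t)|\le\delta:=e^{-c_0R^2\log R}\qquad(|t|\le R).$$
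*Then $\mu(\theta)=\mathbb E_\theta T$ satisfies $|\mu''(\theta)|\le c_0/R$ for $|\theta|\le R/4$.*

**Proof.** Write $\psi_\theta(t)=\mathbb E_\theta e^{itT}$ and $v(\theta)=\mathbb E_\theta T^2-\mu(\theta)^2$.

*Step 1: continuation in $\theta$.* Every function $\gamma(t)=\exp(it\mu-t^2v/2)$, also with complex $\mu$ and $v$, satisfies $\gamma(2t)=\gamma(t)^3\gamma(-t)$. For real $|t|\le R/2$ consider the entire function
$$F(\theta)=\psi_\theta(2t)-\psi_\theta(t)^3\psi_\theta(-t).$$
We have $|F|\le5\delta$ on $[0,1]$, and $|F(\theta)|\le2e^{2|\theta|^2}$ by (7).

Interpolate $F$ at the points $j/N$, $0\le j\le N$, where $N=\lceil170R^2\rceil$. By Lagrange's formula, the interpolating polynomial is bounded on $|\theta|\le R$ by
$$5\delta\sum_{j=0}^N\frac{(N(R+1))^N}{j!(N-j)!}\le5\delta\,(2e(R+1))^N.$$
By Hermite's remainder formula on the circle of radius $8R$, the interpolation error on the same disc is at most
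$$\frac87\Big(\frac{R+1}{8R-1}\Big)^{N+1}2e^{128R^2}\le3e^{128R^2-N}.$$
For large $c_0$ and $R_0$ we obtain
$$|\psi_\theta(2t)-\psi_\theta(t)^3\psi_\theta(-t)|\le e^{-40R^2}\qquad(|\theta|\le R,\ |t|\le R/2).\tag{8}$$

*Step 2: doubling in $t$.* Fix a complex $\theta$ with $|\theta|\le R$ and drop it from the notation. We claim that for $0<t\le R$,
$$t|\operatorname{Im}\mu|+\tfrac12t^2|\operatorname{Re}v|\le12R^2\quad\Longrightarrow\quad t|\operatorname{Im}\mu|-\tfrac12t^2\operatorname{Re}v\le R^2.\tag{9}$$
Put $\gamma(u)=\exp(iu\mu-u^2v/2)$ and $W=e^{2R^2}$. By (7), $|\mu|\le W$, $|v|\le W^2$, and $|\psi'''|\le W^3$ on the real line. Since $\psi$ and $\gamma$ agree to second order at zero,
$$|\psi(u)/\gamma(u)-1|\le c(W|u|)^3\qquad(W|u|\le1).$$
Let $J=\lceil15R^2\rceil$, $t_j=2^{j-J}t$ and $e_j=\max_\pm|\psi(\pm t_j)/\gamma(\pm t_j)-1|$ for $0\le j\le J$. Then $e_0\le cR^3e^{6R^2}8^{-J}$.

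The hypothesis in (9) gives $|\gamma(\pm t_j)|\ge e^{-12R^2}$. Hence, as long as $e_j\le1/10$, (8) yields
$$e_{j+1}\le(1+e_j)^4-1+e^{-28R^2}\le5e_j+e^{-28R^2}.$$
Now $(5/8)^J\le e^{-7R^2}$ and $5^J\le5e^{25R^2}$. For large $R_0$, induction therefore gives
$$e_j\le5^j(e_0+e^{-28R^2})\le1/10\qquad(j\le J).$$
Consequently $|\gamma(\pm t)|\le\frac{10}9|\psi(\pm t)|\le e^{R^2}$ by (7). Taking logarithms proves (9).

*Step 3: bounds for $v$ and $\mu$.* If $\operatorname{Re}v<0$, the two expressions in (9) coincide. Their common value is continuous in $t$, starts at zero and avoids $(R^2,12R^2]$. It is thus at most $R^2$ at $t=R$, which shows that $\operatorname{Re}v\ge-2$ on $|\theta|\le R$.

Harnack's inequality for $\operatorname{Re}v+2$, together with $v(0)\le2$, gives $|\operatorname{Re}v|\le10$ on $|\theta|\le R/2$. If $|\operatorname{Im}\mu|>7R$ at a point of this smaller disc, then $t=7R^2/|\operatorname{Im}\mu|$ satisfies the hypothesis of (9) and violates its conclusion. Hence $|\operatorname{Im}\mu|\le7R$ there. The Schwarz integral formula on discs of radius $R/4$ gives
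$$|\mu''(\theta)|\le\frac{4\cdot7R}{(R/4)^2}=\frac{448}{R}\qquad(|\theta|\le R/4).\qquad\square$$

**Lemma A.2** *Let $\rho\ge1$ and $\beta_0\ge0$, and let $T_{-1},T_0,T_1$ be real random variables with*
$$T_{-1}-2T_0+T_1\ge-\beta_0\quad\text{a.s.}$$
*Then for some $\theta\in[0,\rho]$ and $u\in\{-1,0,1\}$, the $\mathbb P_\theta$-law of $T_u+10(\theta/\rho)1\{u=0\}$ has Lévy distance at least $\exp\{-cM_1^2\log(2M_1)\}$ from $\mathcal N$, where $M_1=\rho^2(1+\beta_0)$.*

**Proof.** Let $R=c_1M_1$ with a large constant $c_1$, and suppose that all these distances are smaller than $\delta^2$, with $\delta$ as in Lemma A.1. Let $B=e^{R^2}$, and let a bar denote truncation to $[-B,B]$.

For $\theta\in[0,\rho]$, the law of $T_u$ is within Lévy distance $\delta^2$ of that of a normal variable $G$ with $|\mathbb EG|\le11$ and variance at most one. The distribution functions satisfy
$$|F_{T_u}(y)-F_G(y)|\le F_G(y+\delta^2)-F_G(y-\delta^2)+\delta^2.$$
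Let $f(y)$ be $y$, $y^2$ or $e^{ity}$ with $|t|\le R$. Integration by parts on $[-B,B]$ and a normal tail bound give, for large $c_1$,
$$|\mathbb E_\theta f(\bar T_u)-\mathbb Ef(G)|\le2B(2B+2)\delta^2+e^{-B}\le\delta.$$
Thus Lemma A.1 applies to each $\bar T_u$. The function
$$\beta(\theta)=\beta_0+\mathbb E_\theta(\bar T_{-1}-2\bar T_0+\bar T_1)$$
therefore satisfies
$$|\beta(\theta)-\beta_0-20\theta/\rho|\le5\ \text{ on }[0,\rho],\qquad|\beta''|\le4c_0/R\ \text{ on }[-R/4,R/4].\tag{10}$$

Moreover $\mathbb P_0(|T_u|>B)\le2\delta^2+e^{-B}$, and the Cauchy–Schwarz inequality gives $\mathbb P_\theta(E)\le e^{\theta^2/2}\mathbb P_0(E)^{1/2}$ for every event $E$. The constraint on the $T_u$ now implies, for real $|\theta|\le R/4$,
$$\beta(\theta)\ge-12Be^{R^2/2}(2\delta^2+e^{-B})^{1/2}\ge-1.\tag{11}$$

By (10) and the mean value theorem there is $\theta_1\in(0,\rho)$ with $\beta'(\theta_1)\ge10/\rho$ and $\beta(\theta_1)\le\beta_0+25$. Put $z=\rho(\beta_0+27)/5$. For large $c_1$ we have $\rho+z\le R/4$ and $2c_0z^2/R\le\beta_0+27$. Taylor's formula then gives
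$$\beta(\theta_1-z)\le\beta_0+25-2(\beta_0+27)+2c_0z^2/R\le-2,$$
which contradicts (11). $\square$

Let $\mathcal X_0(m)$ be the set of pairs $(C,x)$ such that $C\in\mathcal C(m)$, $x$ is interior to $I$, $C''=m$ near $x$, and
$$C'(0+)>-1,\qquad\inf C>0,\qquad[C]_s<L.\tag{12}$$

**Lemma A.3** *Let $(C_*,x_0)\in\mathcal X_0(m)$ and $\eta>0$. For all sufficiently large $n$, all $1\le A\le\log n$ and every convex estimator $\hat C$, there is a pair $(C,x)\in\mathcal X_0(m)$ with $\|C-C_*\|_\infty+|x-x_0|<\eta$ for which $\Delta_n(\hat C;C,x,A)$ is at least the right hand side of (5). The constant $c$ there does not depend on $C_*,x_0,\eta$, and $C-C_*$ is infinitely differentiable.*

**Proof.** Fix $g\in C_c^\infty(-1,1)$ which equals one near zero. Fix $w\in C_c^\infty(-1,1)$ which vanishes near zero and satisfies $w\ge|g''|$. Put $\tau=Ar_n$ and $H=c_2\tau^{1/s}$. For $\alpha\in[0,1]$ define
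$$q_\alpha(y)=\frac{10\tau}{H^2}(w-\alpha g'')\Big(\frac{y-x_0}H\Big),\qquad C_\alpha(x)=C_*(x)-\int\min(x,y)\,q_\alpha(y)\,dy.$$
Then $(C_\alpha-C_*)''=q_\alpha\ge0$, and integration by parts gives
$$C_\alpha(x)=C_0(x)-10\alpha\tau\,g\Big(\frac{x-x_0}H\Big).\tag{13}$$
Since $\int q_\alpha\le c\tau/H\to0$, the difference $C_\alpha-C_*$ and its derivative tend uniformly to zero. For large $n$, therefore, $C_\alpha\in\mathcal A$ and the first two inequalities in (12) hold.

We also have $[C_\alpha-C_*]_s\le c\tau H^{-s}=cc_2^{-s}$. Choose $c_2$ so that this is smaller than $L$ if $s>2$, and smaller than $L-m_0$ if $s=2$.

For $s=2$ the seminorm is the essential supremum of the second derivative, so $[C_\alpha]_2<L$. For $s>2$, $C_*^{(k)}$ is constant on a neighbourhood $U$ of $x_0$. The function $(C_\alpha-C_*)^{(k)}$ is supported in $[x_0-H,x_0+H]$ and is $O(H^{s-k})$. For two points of $U$, the Hölder quotient of $C_\alpha^{(k)}$ is thus at most $[C_\alpha-C_*]_s$. For any other pair it is at most $[C_*]_s+o(1)$, uniformly. Again $[C_\alpha]_s<L$ for large $n$.

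As $q_\alpha$ vanishes near the points $z_u=x_0+uH$, $u\in\{-1,0,1\}$, all pairs $(C_\alpha,z_u)$ belong to $\mathcal X_0(m)$ for large $n$. They lie within $\eta$ of $(C_*,x_0)$.

Let $T_u=(\hat C(z_u)-C_0(z_u))/\tau$. Convexity of $\hat C$ gives the constraint in Lemma A.2, with
$$\beta_0=\frac{C_0(z_{-1})-2C_0(z_0)+C_0(z_1)}{\tau}\le\frac{mH^2}\tau+c\le c(1+\lambda).$$
Here we used $A^{2/s-1}\le1$. With $g_i=g((x_i-x_0)/H)$ we have
$$\sigma^{-2}\sum_i(10\tau g_i)^2\le cn\tau^2H\le c_3A^{2+1/s}=:\rho^2,$$
where we take $c_3\ge1$. Let $\mathbb P_0$ be the law under $C_0$, and set
$$Z=-\frac{10\tau}{\sigma^2\rho}\sum_ig_i\,(Y_i-C_0(x_i)).$$
Its variance $V$ is at most one. By (13), $\mathbb P_\theta$ is the law under $C_{\theta/\rho}$ for $\theta\in[0,\rho]$, and
$$\frac{\hat C(z_u)-C_{\theta/\rho}(z_u)}{\tau}=T_u+10(\theta/\rho)1\{u=0\}.$$
Since $M_1\le cM$, Lemma A.2 proves the assertion. $\square$

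**Proof of Theorem 3.1.** Apply Lemma A.3 at the midpoint of $I$, with
$$C_*(x)=S-m\int_D\min(x,y)\,dy.$$
This function is quadratic on $D$ and satisfies (12) with margins that are uniform in $m\le m_0$. Hence $n_0$ can be chosen independently of $m$. $\square$

**Proof of Theorem 3.2.** Write $e=\tilde C-C$. Replacing the sum in $\mathbb E\tilde C^{(j)}$ by an integral causes an error $O(h^{-j}/(nh))=O(h^{2s-j})$. Taylor's formula and the moment conditions on $K$ then give, uniformly on $I$,
$$h^j|\mathbb Ee^{(j)}|\le cr_n\quad(j\le2).$$
Directly from the definition, $h^{2j}\operatorname{Var}\tilde C^{(j)}\le cr_n^2$ for $j\le3$. As $\tilde C(x)$ is exactly normal, the first inequality of the theorem follows.

For the second, put $p=C''(x)$ and $\Lambda=p/h^{s-2}$. We may assume that $\Lambda$ exceeds a large constant, since otherwise the bound holds after enlarging $c$.

By equivalence of norms there is $\kappa>0$ such that $\int_0^1t(1-t)q(t)dt\ge2\kappa q(0)$ for all polynomials $q$ of degree at most $k-2$ which are nonnegative on $[0,1]$. For $|u|\le h$, let $q(t)$ be the Taylor polynomial of $C''$ at $x$, evaluated at $x+tu$, plus $Lh^{s-2}$. Then
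$$0\le C''(x+tu)\le q(t)\le C''(x+tu)+2Lh^{s-2},$$
and for large $\Lambda$ we obtain
$$\int_0^1t(1-t)\,C''(x+tu)\,dt\ge\kappa p.\tag{14}$$
Let $\omega=\kappa ph^2=\kappa\Lambda r_n$. Taylor's formula for $|u|\le h$, and convexity for $|u|>h$, give
$$C(x+u)-C(x)-uC'(x)\ge\omega\min(u^2/h^2,\,|u|/h).\tag{15}$$
Furthermore,
$$-1+\frac\omega h\le C'(x)\le-\frac\omega h,\qquad C(x)-xC'(x)\le S-\frac{\omega x}h,\qquad C(x)\ge(S-x)_++\omega.\tag{16}$$
The first two statements follow from (15) with $u=\pm h$ and $u=-x$. For the third, apply (14) in
$$C(x)=C(x+h)-hC'(x+h)+\int_0^hz\,C''(x+z)\,dz,$$
and in the corresponding expansion at $x-h$ of the nonnegative, nondecreasing function $C(y)-S+y$.

Let $E$ be the event that
$$h^j|e^{(j)}(y)|\le\frac\omega4\max(1,|y-x|/h)\qquad(y\in I,\ j=0,1,2).$$
Let $\ell$ be the tangent to $\tilde C$ at $x$. On $E$, for $x+u\in I$, the quantity $|e(x+u)-e(x)-ue'(x)|$ is at most $\omega u^2/(8h^2)$ if $|u|\le h$, and at most $3\omega|u|/(4h)$ otherwise. So (15) gives $\ell\le\tilde C$ on $I$. By (16), the slope of $\ell$ lies in $[-1,0]$, $\ell(0)\le S$, and $\tilde C(x)\ge(S-x)_+$. Thus $\ell$ is admissible and $\check C(x)=\tilde C(x)$ on $E$.

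On a subinterval of $I$ of length at most $h$, the supremum of $h^j|e^{(j)}-\mathbb Ee^{(j)}|/r_n$ has bounded expectation. To see this, bound it by its value at an endpoint plus the integral of the absolute derivative. By Gaussian concentration it exceeds $c+z$ with probability at most $e^{-z^2/c}$. Summing over the intervals at distance $lh$ from $x$ gives
$$\mathbb P_C(E^c)\le c\sum_{l\ge0}\exp\{-\Lambda^2\max(1,l)^2/c\}\le ce^{-\Lambda^2/c}.\qquad\square$$

**Proof of Corollary 3.1.** Parts (b) and (c) follow directly from Theorems 3.1 and 3.2. In (c) there is nothing to prove for those $n$ with $A_n>\log n$. If $\lambda_n\to\infty$, then $s>2$, and Theorem 3.2 gives the sufficiency in (a).

Conversely, let convex estimators be uniformly asymptotically normal at the optimal rate. There is $B\ge1$ with
$$\limsup_n\ \sup_{C\in\mathcal C(m_n),\,x\in I}\mathbb P_C\big(|\hat C_n(x)-C(x)|>Br_n\big)\le1/4,$$
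since otherwise one could select a sequence $(C_n,x_n)$ violating tightness. Every weak limit point is then a normal law with mass at least $3/4$ on $[-B,B]$. Its absolute mean and standard deviation are at most $2B$. Passing to subsequences shows that $\sup_{C,x}\Delta_n(\hat C_n;C,x,2B)\to0$. By Theorem 3.1 this forces $\lambda_n\to\infty$. $\square$

**Proof of Remark 3.1.** The bias of $\tilde C$ is at most $Lh^2/2+O(1/(nh))$, and its standard deviation is at most $cA^{-1/4}r_n$. Both are at most $Ar_n$ for large $A_0$ and $n$.

Put $\bar C(y)=\int K(u)C(y+hu)du$ and $\omega=mh^2/2$. Since $K\ge0$, we have $\bar C''\ge m$ on $I$, so $\bar C$ satisfies (15) for $x+u\in I$. Since $C''\ge m>0$ on $D$, the inequalities (16) with $\omega=0$ hold for $C$ with margins bounded away from zero. As $\bar C-C\to0$ in $C^1(I)$ uniformly and $\omega/h\to0$, $\bar C$ satisfies (16) for large $n$.

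The last two paragraphs of the proof of Theorem 3.2 now apply to $e=\tilde C-\bar C$, for which $h^j|\mathbb Ee^{(j)}|\le c/(nh)$. The noise level is $(nh)^{-1/2}$, and the resulting bound is $c\exp(-\omega^2nh/c)\le c\exp(-A^{5/2}/c)$. $\square$

**Proof of Theorem 3.3.** Take $m=0$ if $s>2$, and the given $m$ if $s=2$. In both cases $\lambda\le m_0$. So the bound in Lemma A.3 exceeds a number $\delta(A)>0$ which depends neither on $n$ nor on the pair $(C_*,x_0)$.

By the Arzelà–Ascoli theorem, $\mathcal C(m)$ is a compact metrizable space under locally uniform convergence, and convergence in it implies convergence in $C^k(D)$. Let $\mathcal X$ be the closure of the nonempty set $\mathcal X_0(m)$ in $\mathcal C(m)\times I$. For integers $A,N\ge1$ define
$$F_{A,N}=\{(C,x)\in\mathcal X:\ \Delta_n(\hat C_n;C,x,A)\le\delta(A)\text{ for all }n\ge N\}.$$
For fixed $n$ the law of the data is continuous in $C$ in total variation, and the realizations of $\hat C_n$ are continuous on $I$. Hence $F_{A,N}$ is closed. Every nonempty open subset of $\mathcal X$ meets $\mathcal X_0(m)$, so by Lemma A.3 it contains a pair outside $F_{A,N}$. By Baire's theorem, the pairs outside all the $F_{A,N}$ form a residual subset of $\mathcal X$.

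Suppose that at some pair the normalized errors are tight and have only normal limit points. The means and variances of these limits are then bounded, so $\Delta_n\to0$ for some integer $A$, and the pair lies in some $F_{A,N}$. Thus every pair in the residual set has the asserted property. This proves the main statement and (a).

For $s>2$, convergence in $C^2(D)$ shows that $C''(x)=0$ on all of $\mathcal X$. The sets
$$O_j=\{(C,x)\in\mathcal X:\ C''(y)>0\text{ for all }y\in D\text{ with }|y-x|\ge1/j\}$$
are open. They are also dense. Indeed, given $(C_*,x_0)\in\mathcal X_0(0)$, choose a smooth $q\ge0$ on $D$ which vanishes near $x_0$ and is positive for $|y-x_0|\ge1/j$. Subtracting $\epsilon\int_D\min(\cdot,y)q(y)dy$ from $C_*$ gives a pair in $O_j$ for all small $\epsilon>0$, by (12). Intersecting the residual set with all the $O_j$ proves (b). $\square$

**Proof of Remark 3.2.** Let the strikes $X_i$ have a density bounded by $f_1$. By Chernoff's inequality, at most $4f_1nH$ of them lie in $[x_0-H,x_0+H]$, except on an event of probability at most $e^{-nh_n/c}$. Condition on the complement of this event, which involves only the strikes. All laws change by at most $e^{-nh_n/c}$ in total variation.

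In Lemma A.3 take
$$Z=-\frac{10\tau}\rho\sum_i\frac{g((X_i-x_0)/H)\,(Y_i-C_0(X_i))}{\sigma^2(X_i)}.$$
Given the strikes, $Z$ is centered normal with variance $V\le1$ if $c_3$ is large, so Lemma A.2 applies. Since $nh_n=h_n^{-2s}$ and $\lambda^2=O(h_n^{4-2s})$, we have $M^2\log(2M)=o(nh_n)$ uniformly for $A\le\log n$. The conditioning error is therefore absorbed by enlarging $c$ in (5). The proofs of Theorems 3.1 and 3.3 are otherwise unchanged. $\square$
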